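\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bX}{\mathbf X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title[Stationarity Tests along a Single Path]{Sharp Bounds for Stationarity Tests along a Single Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shen and Wirjanto proved that a regular stationarity test of size $\alpha$, applied to a moving window, rejects with limiting frequency at most $\alpha$ along any path in a certain set $A$. We show that this bound holds on every finite stretch of every path, for all Borel tests, including sequential ones. If the size is controlled only under moving averages, the bound becomes $e\alpha$, and the factor $e$ is optimal. Under Volterra processes of degree $d$ the optimal factor is $1+e^{-\Theta(d)}$. We then prove a dichotomy for individual paths. For a bounded, totally ergodic path in $A$, the optimal factor under linear processes is $1$ if the induced process is a limit of linear processes, and is exactly $e$ otherwise. Finally, we characterize the paths for which the bound survives when the level of the test is only asymptotic and pointwise.
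\end{abstract}

\maketitle

\section{Motivation}

The size of a stationarity test is a probability, computed under a model, whereas the test is applied to one observed sequence. It is natural to ask what the size says about that sequence. \citet{sw} gave an answer. They constructed a set $A$ which carries every stationary process, and proved in their Theorem 4.1 that a test of size $\alpha$, moved along a path in $A$, rejects with upper frequency at most $\alpha$. The sample size is fixed, and the critical region is required to be closed or to have a negligible boundary.

That theorem also requires the size to be at most $\alpha$ under \emph{all} stationary processes. Tests are usually calibrated on a smaller model, most often on linear processes. Shen and Wirjanto note that their argument still applies if the process induced by the path belongs to the model. The following examples show what can happen when it does not.

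\begin{example}
Reject when $y_1-y_0=y_2-y_1=1$. This test rejects every window of the path $x_i=i$, and a fraction $1-2/r$ of the windows of $x_i=i \bmod r$, which is in $A$. We will see that its size under moving averages is exactly $1/e$.
\end{example}

\begin{example}
Take a typical path of a mixing two-state Markov chain which is not i.i.d. We will see that there are tests with open critical regions whose rejection frequencies along this path tend to $1$, while their sizes under linear processes tend to $1/e$.
\end{example}

The purpose of this paper is to remove the restrictions on the path and on the test, and to find the cost of restricting the model. Theorem \ref{t:main} bounds the number of rejections in any record of length $L$ by $\kappa\alpha L$. Here $\kappa=1$ for the full stationary null, $\kappa=e$ for moving averages, and $\kappa=1+e^{-\Theta(d)}$ for Volterra processes of degree $d$. Theorem \ref{t:sharp} gives the corresponding lower bounds. Theorem \ref{t:dich} shows that the factor $e$ is not confined to special examples: for bounded, totally ergodic paths in $A$, the best factor is always either $1$ or $e$.

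The constant has a history. \citet{bb96,bb97} described closures of the class of moving averages, and discovered that they contain Poisson sums of independent copies of a stationary process. Such a sum can consist of exactly one copy with probability $1/e$. Hence no test of linearity with a smaller level can have power tending to one. Our upper bound for moving averages is a pathwise, finite-sample form of their idea. Theorem \ref{t:dich} supplies a converse, which to our knowledge is new: the threshold $1/e$ is attained against every bounded, totally ergodic alternative outside the weak closure of the linear processes, with no moment conditions on the null.

Two other sources should be mentioned. The case $\kappa=1$ can be obtained directly by wrapping the record around a circle, a device familiar from time-shift tests; see, for example, \citet{liang}. The anti-concentration lemmas in Section 3 are adapted from \citet{erdos} and \citet{fks}.

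Section 2 fixes the notation. Section 3 proves the bounds for arbitrary paths and their sharpness, and Section 4 proves the dichotomy. In Section 5 we turn to tests with a pointwise asymptotic level. There a condition on the path is really needed, and we find a necessary and sufficient one.

\section{Basic Set-up}

A path is a real sequence $\bx=\{x_i\}_{i\in\N_0}$. Write $\theta$ for the left shift, $g_{n,i}(\bx)=(x_i,\dots,x_{i+n-1})$, and $g_n=g_{n,0}$. We identify a stationary law with its two-sided extension, and a subset of $\R^n$ with the corresponding cylinder set. Put
$$
F_m=\frac1m\sum_{i=0}^{m-1}\delta_{\theta^i\bx},\qquad
\bar f(\bx,C)=\limsup_{m\to\infty}F_m(C),\quad C\subseteq\R^n .
$$

The set $A$ of \citet{sw} is defined by three requirements. Each finite product of open intervals is visited either never or with a positive limiting frequency; the marginal empirical distributions are tight; and the induced stationary process is ergodic. We only use the consequence that, for $\bx\in A$, the measures $F_m$ converge weakly to an ergodic law $P^{\bx}$. A law is \textbf{totally ergodic} if it is ergodic for every $\theta^k$, $k\ge1$. This holds for all mixing processes and for irrational rotations.

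A \textbf{test} $T$ is a sequence of Borel sets $C_n\subseteq\R^n$. It rejects $\by$ if $g_n(\by)\in C_n$ for some $n$, so sequential procedures are included. If only one $C_n$ is nonempty, the sample size is fixed and we identify $T$ with $C_n$. For a finite interval $J\subset\N_0$, let
$$
R_T(\bx,J)=\bigl|\{i\in J:\ g_{n,i}(\bx)\in C_n\text{ for some $n$ with }i+n-1\in J\}\bigr|.
$$
This counts the starting points from which $T$ rejects using only the data in $J$. The size of $T$ under a class $\mathcal M$ of processes is
$$
\alpha(T,\mathcal M)=\sup_{\bX\in\mathcal M}\Pr(T\text{ rejects }\bX).
$$
We use three classes.
\begin{enumerate}
\item $\cS$ consists of all stationary processes.
\item $\cV_d$ consists of the \textbf{Volterra processes} $X_t=Q(\epsilon_t,\dots,\epsilon_{t-q})$. Here the $\epsilon_t$ are i.i.d.\ real variables, $q$ is arbitrary, and $Q$ is a polynomial of total degree at most $d$. Thus $\cV_1$ is the class of finite moving averages.
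\item $\cL$ consists of the \textbf{linear processes} $X_t=c+\sum_{j\in\Z}\langle b_j,\epsilon_{t-j}\rangle$. Here the $\epsilon_t$ are i.i.d.\ vectors of any finite dimension, and the symmetric partial sums converge in probability. This class contains $\cV_1$ and the coordinates of stable vector ARMA processes with i.i.d.\ noise.
\end{enumerate}

\section{Results of Stationarity Tests Applied to Arbitrary Paths}

Let $N_\lambda$ denote a Poisson variable with mean $\lambda$, and define
$$
p_d=\max_{\lambda>0}\Pr(1\le N_\lambda\le d).
$$
Then $p_1=1/e$. For $\lambda=d/e$ we have $\Pr(N_\lambda=0)=e^{-d/e}$ and $\Pr(N_\lambda\ge d)\le e^{-d}\,\mathbb Ee^{N_\lambda}=e^{-d/e}$. Hence $p_d\ge1-2e^{-d/e}$.

\begin{theorem}\label{t:main}
For every path $\bx$, every test $T$, every finite interval $J$ and every $d\ge1$,
\begin{equation}\label{e:main}
R_T(\bx,J)\le p_d^{-1}\,\alpha(T,\cV_d)\,|J|.
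\end{equation}
In particular,
$$
R_T(\bx,J)\le \alpha(T,\cS)\,|J|\qquad\text{and}\qquad R_T(\bx,J)\le e\,\alpha(T,\cV_1)\,|J|.
$$
\end{theorem}

For a fixed sample size $n$, it follows that at most $\alpha(C,\cS)(m+n-1)$ of any $m$ consecutive windows fall in $C$. Therefore $\bar f(\bx,C)\le\alpha(C,\cS)$. This is the conclusion of Theorem 4.1 of \citet{sw}, now for every path and every Borel set $C$. In particular, that conclusion does not distinguish the paths in $A$ from the others.

\begin{proof}
Let $L=|J|$, and let $w_0,w_1,\dots$ be the periodic repetition of the string $\{x_i\}_{i\in J}$. Let $D\subseteq\{0,\dots,L-1\}$ consist of the starting points counted by $R_T(\bx,J)$, measured from $\min J$. If $j\bmod L\in D$, then $T$ rejects every sequence beginning with $w_j,\dots,w_{j+L-1}$.

Put $h(s)=\prod_{r=1}^{d-1}(1-s/r)$, so that $h(0)=1$ and $h(1)=\dots=h(d-1)=0$. Fix $\lambda>0$. For a large integer $M$, take i.i.d.\ Bernoulli variables $\epsilon_t$ with mean $\lambda/M$, and set
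\begin{equation}\label{e:construct}
X_t=\sum_{j=0}^{M-1}w_j\,\epsilon_{t-j}\,h\Bigl(\sum_{l=0}^{j-1}\epsilon_{t-l}\Bigr).
\end{equation}
This process is in $\cV_d$. If between $1$ and $d$ of the innovations in \eqref{e:construct} equal one, only the most recent of them contributes.

For $1\le j\le M-L$, let $E_j$ be the event that $\epsilon_{-j}=1$, that $\epsilon_s=0$ for $-j<s<L$, and that at most $d-1$ of $\epsilon_{-M+1},\dots,\epsilon_{-j-1}$ equal one. These events are disjoint. On $E_j$ we have $X_t=w_{j+t}$ for $0\le t<L$. By Poisson approximation, uniformly in $j$,
$$
\Pr(E_j)=\frac{\varphi(j/M)+o(1)}{M},\qquad
\varphi(u)=\lambda e^{-\lambda u}\Pr(N_{\lambda(1-u)}\le d-1).
$$
Sum over those $j$ with $j\bmod L\in D$ and let $M\to\infty$. This gives
$$
\alpha(T,\cV_d)\ge\frac{|D|}{L}\int_0^1\varphi(u)\,du=\frac{|D|}{L}\Pr(1\le N_\lambda\le d),
$$
where the equality follows by conditioning on the first point of a Poisson process. Maximizing over $\lambda$ proves \eqref{e:main}. The two special cases follow from $d\to\infty$ and $d=1$.
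\end{proof}

When $d=1$, the coefficient of $\epsilon_t$ in \eqref{e:construct} plays no role on the events $E_j$. We may replace it by a number exceeding the sum of the absolute values of the other coefficients. So the bound with the factor $e$ only requires control of the size under causal invertible moving averages with two-valued noise.

We next show that the factors cannot be substantially reduced. Let $\kappa_d$ be the smallest constant that can replace $p_d^{-1}$ in \eqref{e:main}.

\begin{theorem}\label{t:sharp}
We have $\kappa_1=e$ and, for every $d\ge1$,
$$
2^{-d}\le 1-\kappa_d^{-1}\le 2e^{-d/e}.
$$
The lower bounds remain valid if one only considers limiting frequencies, paths in $A$, and closed critical regions of fixed sample size. Moreover, for every rational $\rho\in(0,1]$, some closed region $C$ satisfies $\alpha(C,\cV_1)=\rho/e$ and $\bar f(\bx,C)=\rho$ on the path $x_i=i$.
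\end{theorem}

The exact value of $\kappa_d$ for $d\ge2$ is not determined here. The proof needs two lemmas, the first of which will be used again in Section 4. Its part (a) is a variant of Lemma 3.4 of \citet{fks}, and part (b) is a standard symmetrization bound.

\begin{lemma}\label{l:atom}
Let $\xi_1,\dots,\xi_k$ be independent random elements of $\R$ or $\R^{\N}$, each with largest point probability $1-\gamma$. Let $S=\sum_r\xi_r$.
\begin{enumerate}
\item[(a)] If $\gamma<1$ and $\Pr(\xi_r=a_r)=1-\gamma$ for all $r$, then
$$\Pr(S=v)\le \frac1{e(1-\gamma)}\qquad\text{for every }v\ne\textstyle\sum_r a_r.$$
\item[(b)] For every $v$, we have $k\gamma\,\Pr(S=v)^4\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\gamma>0$.

(a) Write $\xi_r=a_r+B_rw_r$, where the $B_r$ are i.i.d.\ Bernoulli with mean $\gamma$ and independent of the $w_r$. Condition on the $w_r$, and choose a linear functional $\ell$ with $\ell(v-\sum a_r)=1$. Condition also on those $B_r$ for which $\ell(w_r)\le0$, and let $N$ be the number of remaining indices.

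If $S=v$, the positive weights $\ell(w_r)$ with $B_r=1$ have a prescribed positive sum. The index sets with this sum form an antichain of nonempty sets. The inequality of \citet{lubell} states that $\sum_I\binom N{|I|}^{-1}\le1$ for an antichain. So the conditional probability is zero if $N=0$, and otherwise is at most
$$
\max_{1\le j\le N}\binom Nj\gamma^j(1-\gamma)^{N-j}.
$$
If $\Gamma$ has the gamma distribution with shape $N-j+1$ and scale $\gamma/(1-\gamma)$, then
$$
\binom Nj\gamma^j(1-\gamma)^{N-j+1}=\mathbb E\,\frac{e^{-\Gamma}\Gamma^j}{j!}\le\frac{e^{-j}j^j}{j!}\le\frac1e .
$$

(b) Take independent copies $\xi'_r$, with sum $S'$. The number $N$ of nonzero differences $\xi_r-\xi_r'$ stochastically dominates a binomial variable with parameters $k$ and $\gamma$. Hence $\mathbb E(N+1)^{-1}\le1/(k\gamma)$. Attaching independent fair signs to the differences preserves their joint law. By \citet{erdos}, a randomly signed sum of $N$ nonzero vectors takes any given value with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$. Therefore
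$$
\Pr(S=v)^2\le\Pr(S=S')\le\mathbb E(N+1)^{-1/2}\le(k\gamma)^{-1/2}.
$$
\end{proof}

The second lemma extends Proposition 1.9 of \citet{fks} from Bernoulli variables to arbitrary distributions.

\begin{lemma}\label{l:poly}
Let $\epsilon_1,\dots,\epsilon_m$ be i.i.d.\ real variables, and let $a$ maximize $\Pr(\epsilon_1=a)$. If $Q$ has degree at most $d$ and $Q(a,\dots,a)\ne0$, then $\Pr(Q(\epsilon_1,\dots,\epsilon_m)\ne0)\ge2^{-d}$.
\end{lemma}

\begin{proof}
The atomic part of the common law $\nu$ equals
$$
\int_0^{\nu\{a\}}\sum_{v:\,\nu\{v\}>s}\delta_v\,ds .
$$
So $\nu$ is a mixture of an atomless law and of uniform laws on finite sets containing $a$. By conditioning, we may assume that each $\epsilon_j$ is either atomless or uniform on such a set $I_j$.

For each $j$ of the second kind, reduce $Q$ modulo $\prod_{v\in I_j}(z_j-v)$. This does not increase the degree, and changes neither $Q(\epsilon_1,\dots,\epsilon_m)$ nor $Q(a,\dots,a)$. The result is a nonzero polynomial of degree less than $|I_j|$ in $z_j$.

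For nonzero polynomials reduced in this way, we prove the bound by induction on $m$, the case $m=0$ being trivial. Let $l$ be the degree in $z_m$. The coefficient of $z_m^l$ has degree at most $d-l$, so it is nonzero with probability at least $2^{l-d}$. When it is nonzero, $\epsilon_m$ has to avoid at most $l$ roots. It does so with probability $1$ in the atomless case, and otherwise with probability at least $1-l/|I_m|\ge1/(l+1)\ge2^{-l}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
The upper bounds come from Theorem \ref{t:main}. Let $\bX\in\cV_d$, and let $a$ be a most likely value of its innovations, with probability $1-\gamma$. The increment $D_t=X_t-X_{t-1}$ is a polynomial of degree at most $d$ which vanishes when all innovations equal $a$. Lemma \ref{l:poly}, applied to $D_1-1$, gives
$$
\Pr(D_1=1)\le1-2^{-d}.
$$

Now let $d=1$. We claim that
\begin{equation}\label{e:trend}
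\Pr(D_1=D_2=1)\le1/e .
\end{equation}
We may assume that $\bX$ is not constant and, after relabelling the innovations, that $\epsilon_t$ has a nonzero coefficient in $X_t$. Given $\{\epsilon_s\}_{s\le1}$, only one value of $\epsilon_2$ yields $D_2=1$. Thus the left side of \eqref{e:trend} is at most $(1-\gamma)\Pr(D_1=1)$. This is zero if $\gamma=1$. Otherwise, apply Lemma \ref{l:atom}(a) to the terms of $D_1$ with nonzero coefficients.

The path $x_i=i\bmod r$ is in $A$. For $r\ge3$ it visits the closed regions $\{y_1-y_0=1\}$ and $\{y_1-y_0=y_2-y_1=1\}$ with frequencies $1-1/r$ and $1-2/r$. Letting $r\to\infty$ proves the lower bounds.

Finally, let $\rho=s/r$. Let $C$ consist of the runs of $r+2$ consecutive increasing integers whose first term is congruent to one of $0,\dots,s-1$ modulo $r$. Its frequency along $x_i=i$ is $\rho$. For $\bX\in\cV_1$, \eqref{e:trend} gives a residue $l$ with
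$$
\Pr(X_0\in l+r\Z,\ D_1=D_2=1)\le1/(re).
$$
A run of length $r+2$ starting in a given residue class contains, at a fixed position, a run of length three starting in class $l$. By stationarity, $\Pr(\bX\in C)\le s/(re)$. Theorem \ref{t:main} shows that the size equals this bound.
\end{proof}

For the full stationary null, Theorem \ref{t:main} is the only constraint on where rejections can occur.

\begin{proposition}
Let $\bx$ have distinct entries, and let $\mathcal W$ be a family of finite intervals in $\N_0$ with distinct left endpoints. Let $T$ be the test whose critical regions consist of the strings $\{x_i\}_{i\in W}$, $W\in\mathcal W$. Then
$$
\alpha(T,\cS)=\sup_J\frac{|\{W\in\mathcal W:W\subseteq J\}|}{|J|}.
$$
\end{proposition}

\begin{proof}
Call the right side $b$. Theorem \ref{t:main} gives $\alpha(T,\cS)\ge b$.

Conversely, fix any path $\by$. Each point counted by $R_T(\by,J)$ starts a subinterval of $J$ on which $\by$ is a translated copy of one of the given strings. Choose one such subinterval for each point. Overlapping subintervals use the same translation, because the entries of $\bx$ are distinct. Hence a connected cluster of overlapping subintervals, with union $I$, has at most $b|I|$ members. Different clusters have disjoint unions, so $R_T(\by,J)\le b|J|$.

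For stationary $\bX$,
$$
\mathbb E R_T(\bX,[0,L-1])=\sum_{n=1}^L\Pr(T\text{ rejects $\bX$ within $n$ observations}).
$$
Divide by $L$ and let $L\to\infty$.
\end{proof}

\section{The Best Constant for a Given Path in $A$}

So far the path was chosen to suit the test. We now fix $\bx\in A$. Call a Borel set $C\subseteq\R^n$ \textbf{regular} if its boundary is $P^{\bx}$-null, so that $\bar f(\bx,C)=P^{\bx}(C)$. Let $\kappa(\bx)$ be the smallest constant such that
$$
\bar f(\bx,C)\le\kappa(\bx)\,\alpha(C,\cL)
$$
for all $n$ and all regular $C\subseteq\R^n$. The choice $C=\R^n$ and Theorem \ref{t:main} give $1\le\kappa(\bx)\le e$.

\begin{theorem}\label{t:dich}
Let $\bx\in A$ be bounded, and suppose that $P^{\bx}$ is totally ergodic.
\begin{enumerate}
\item If $P^{\bx}$ is a weak limit of laws of linear processes, then $\kappa(\bx)=1$.
\item Otherwise $\kappa(\bx)=e$. More precisely, there are open regular regions $C^{(j)}$ with
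$$
\bar f(\bx,C^{(j)})\to1\qquad\text{and}\qquad\alpha(C^{(j)},\cL)\to1/e .
$$
\end{enumerate}
\end{theorem}

Thus any departure from the closure of the linear model, however small, costs the full factor $e$. The proof starts by splitting the innovations according to their time index modulo $k$. This writes a linear process as a sum of $k$ independent processes which are shifts of one another in law. We show that a totally ergodic component of weight greater than $1/e$ inherits such a splitting.

The linear processes involved need not form a tight family, so we take limits in a compact group. Embed $\R$ in $\mathbb T^2$ by the injective homomorphism $u\mapsto(u,\sqrt2u)\bmod1$. Real sequences then become elements of $G=(\mathbb T^2)^{\Z}$. Each \emph{cube} $[-M,M]^{\Z}$ is embedded homeomorphically, so the bounded real sequences form a $\sigma$-compact subgroup $H$ of $G$. Call a law $\mu$ on $G$ \textbf{$k$-decomposable} if
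$$
\mu=\nu*\theta\nu*\dots*\theta^{k-1}\nu
$$
for some $\theta^k$-invariant law $\nu$ on $G$. Such a $\mu$ is stationary.

\begin{lemma}\label{l:split}
Every weak limit on $G$ of laws of linear processes is $k$-decomposable for all $k$.
\end{lemma}

\begin{proof}
For a linear process with finitely many nonzero coefficients, put
$$
W^r_t=\frac ck+\sum_{j\equiv-r\ (\mathrm{mod}\ k)}\langle b_{t-j},\epsilon_j\rangle,\qquad 0\le r<k .
$$
These processes are independent and sum to $\bX$. The law of $W^0$ is $\theta^k$-invariant, and $W^r$ has the law of $\theta^rW^0$. The $k$-decomposable laws form a closed set, since the $\theta^k$-invariant laws on $G$ form a compact set and convolution is continuous. This covers infinite sums and all further limits.
\end{proof}

\begin{lemma}\label{l:cut}
Let $P$ be a stationary law on a cube. Suppose that, for infinitely many $k$,
\begin{equation}\label{e:root}
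P=\delta_c*\eta*\theta\eta*\dots*\theta^{k-1}\eta,
\end{equation}
where $c$ is a constant sequence and $\eta$ is a centered $\theta^k$-invariant law on a cube. Then $P$ is a weak limit on $\R^{\Z}$ of laws of linear processes.
\end{lemma}

\begin{proof}
The coordinate variances $v_s$ of $\eta$ are $k$-periodic, and their sum over a period is the marginal variance $\sigma^2$ of $P$. Given $n\le k$, choose $a$ with $v_a+\dots+v_{a+n-1}\le n\sigma^2/k$. Let $U^j$, $j\in\Z$, be independent with law $\eta$, and define
$$
X_t=c+\sum_{j:\,a\le t-j<a+k}U^j_{t-j},\qquad
Y_t=c+\sum_{j:\,a\le -j<a+k}U^j_{t-j}.
$$
Then $\bX$ is linear, with innovations $(U^j_a,\dots,U^j_{a+k-1})$, and $\mathbf Y$ has law $P$. For $0\le t<n$, the two sums differ by $2t$ independent centered terms, and
$$
\mathbb E(X_t-Y_t)^2=2(v_a+\dots+v_{a+t-1})\le2n\sigma^2/k .
$$
Let $k\to\infty$ with $n=\lfloor\sqrt k\rfloor$.
\end{proof}

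The next proposition is the main step. Its weak mixing conclusion is analogous to the theorem of \citet{rz} that ergodic infinitely divisible processes are weakly mixing.

\begin{proposition}\label{p:rigid}
For every $\beta\in(1/e,1]$ there is $k_0$ with the following property. Let $P$ be a totally ergodic law on a cube, and suppose that $\mu\ge\beta P$ for some $k$-decomposable law $\mu$ with $k\ge k_0$. Then $P$ is weakly mixing and has a representation \eqref{e:root}.
\end{proposition}

We use two standard facts about an invertible probability-preserving system, not necessarily ergodic. Its \emph{Kronecker $\sigma$-field} is the one generated by the eigenfunctions. First, conditional expectation on this $\sigma$-field is the orthogonal projection onto the closed span of the eigenfunctions, and its kernel consists of the functions with atomless spectral measure. Second, the Kronecker $\sigma$-field of a product is the product of the Kronecker $\sigma$-fields. The second fact follows from the first, since the spectral measure of a tensor product is a convolution.

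\begin{proof}
Let $U_0,\dots,U_{k-1}$ be the coordinates of $(G^k,\nu^{\otimes k})$, and let $S$ act by $\theta^k$ on each coordinate. Then $\bX=\sum_r\theta^rU_r$ has law $\mu$, and $\bX\circ S=\theta^k\bX$.

Let $B$ be the set of points in the cube carrying $P$ whose empirical measures converge to $P$. This set is invariant and $P(B)=1$. The restriction of $\mu$ to $B$ is invariant, and so equals $\mu(B)P$ by bounded convergence. Hence the event $E=\{\bX\in B\}$ is $S$-invariant, $\Pr(E)\ge\beta$, and the law of $\bX$ given $E$ is $P$.

\medskip
\emph{Step 1: returning to real sequences.}
Call a coset $K$ of $H$ heavy if $\nu(K)>0$. There are countably many heavy cosets. The map $\theta^k$ permutes them and preserves their masses, so each has a finite orbit.

For a heavy $K$, choose $z\in K$. Let $m(K)$ be $z$ plus the sequence of smallest coordinatewise medians of $u-z$, where $u$ has law $\nu(\cdot\mid K)$. These medians are bounded, because $u-z$ lies in some cube with probability greater than $1/2$. So $m(K)\in K$. Also $m(K)$ does not depend on $z$. Consequently $m(\theta^kK)=\theta^km(K)$, and $m(K)$ is a periodic point of $G$.

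Define $Z:G\to H$ by $Z(u)=u-m(K)$ if $u$ is in a heavy coset $K$, and by $Z(u)=0$ otherwise. This Borel map commutes with $\theta^k$. Given the other coordinates, the event $\bX\in H$ confines $U_r$ to a single coset. By Fubini's theorem, all the $U_r$ lie in heavy cosets almost surely on $E$. Thus, on $E$,
\begin{equation}\label{e:lift}
\bX=\sum_{r=0}^{k-1}\theta^rZ(U_r)+\mathbf w,
\end{equation}
where $\mathbf w$ is periodic and is determined by these cosets. It is a real sequence, since all the other terms of \eqref{e:lift} are in $H$.

\medskip
\emph{Step 2: conditional cumulants.}
Let $\cK$ be the Kronecker $\sigma$-field of $(G,\nu,\theta^k)$. The invariant function $\|Z\|_\infty$ is $\cK$-measurable. Hence the conditional law of $Z$ given $\cK$ is almost surely carried by a cube. For a tuple of times $\tau=(t_1,\dots,t_l)$, with repetitions allowed, let $c_\tau(u)$ be the corresponding joint cumulant of this conditional law. Write $|\tau|=l$ and $\tau+t=(t_1+t,\dots,t_l+t)$. Then $c_\tau\circ\theta^k=c_{\tau+k}$, and $\sup_t|c_{\tau+t}|$ is bounded in terms of $l$ and $\|Z\|_\infty$. Similarly, let $h_\tau$ be the cumulants of $P$ conditional on its own Kronecker $\sigma$-field, which is the same for $\theta$ and $\theta^k$.

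The event $E$ belongs to $\cK^{\otimes k}$, being invariant. The heavy cosets belong to $\cK$, having finite orbits. So $\mathbf w$ is $\cK^{\otimes k}$-measurable on $E$. Given $\cK^{\otimes k}$, the $U_r$ are independent, and therefore the conditional cumulants in \eqref{e:lift} add.

On the other hand, $f\mapsto\mathbf 1_Ef(\bX)$ is a constant multiple of an isometry on $L^2(P)$ which intertwines $\theta^k$ and $S$. It preserves spectral measures up to a constant, and so commutes with the projections onto the Kronecker $\sigma$-fields. Hence the conditional cumulants of $\bX$ on $E$ are $h_\tau(\bX)$. We conclude that, almost surely on $E$,
\begin{equation}\label{e:cum}
h_\tau(\bX)=\sum_{r=0}^{k-1}c_{\tau+r}(U_r)+
\begin{cases}w_t,&\tau=(t),\\ 0,&|\tau|\ge2.\end{cases}
\end{equation}

\medskip
\emph{Step 3: $P$ is weakly mixing.}
Suppose not, so that its Kronecker $\sigma$-field is nontrivial. A law on a cube is determined by its cumulants, so some $h_\tau$ is nonconstant. This function has a nonzero projection onto an eigenspace of $\theta$ with eigenvalue $\zeta\ne1$. By the ergodic theorem, the projection is the almost sure limit of $N^{-1}\sum_{t=0}^{N-1}\zeta^{-t}h_{\tau+t}$. By ergodicity its modulus is a constant $\rho>0$. By total ergodicity, $\zeta$ is not a root of unity.

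The limit
$$
V(u)=\lim_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\zeta^{-t}c_{\tau+t}(u)
$$
also exists almost surely. To see this, split $t$ into residue classes modulo $k$, and apply the ergodic theorem to $\theta^k$ times a rotation, on each invariant set $\{\|Z\|_\infty\le M\}$. Since $V\circ\theta^k=\zeta^kV$, the law of $V$ is invariant under a dense group of rotations of $\mathbb C$, and hence under all rotations.

Apply the same averaging to \eqref{e:cum}. The periodic sequence $\mathbf w$ contributes zero, so
$$
\Bigl|\sum_{r=0}^{k-1}\zeta^rV(U_r)\Bigr|=\rho\qquad\text{almost surely on }E .
$$
Given their moduli, the summands are independent and uniform on circles. If two or more radii are positive, the sum has a density in the plane, and its modulus equals $\rho$ with probability zero. If none is positive, the sum is zero. So exactly one summand is nonzero almost surely on $E$. With $q=\nu(V\ne0)$, this gives
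$$
\beta\le kq(1-q)^{k-1}\le(1-1/k)^{k-1}.
$$
The right side tends to $1/e$, which is a contradiction for large $k$.

\medskip
\emph{Step 4: constructing $\eta$.}
Now each $h_\tau$ is a constant, namely the cumulant of $P$. Consider the independent arrays
$$
\xi_r=\{c_{\tau+r}(U_r)\}_{|\tau|\ge2},\qquad 0\le r<k .
$$
Their laws differ only by a shift of indices, so they have the same largest point probability $1-\gamma$. By \eqref{e:cum}, their sum equals $\{h_\tau\}_{|\tau|\ge2}$ with probability at least $\beta$. Lemma \ref{l:atom}(b) gives $\gamma\le1/(k\beta^4)$. For $k$ large in terms of $\beta$, we therefore have
$$
\gamma<\frac12\qquad\text{and}\qquad\frac1{e(1-\gamma)}<\beta .
$$

The first inequality shows that $\xi_0$ has a unique most likely value $\{a_\tau\}$. The law of $\xi_0$ is invariant under shifting the indices by $k$, so $a_{\tau+k}=a_\tau$. The second inequality and Lemma \ref{l:atom}(a) force
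\begin{equation}\label{e:mode}
h_\tau=\sum_{r=0}^{k-1}a_{\tau+r},\qquad|\tau|\ge2 .
\end{equation}
Being an atom of $\xi_0$, the array $\{a_\tau\}$ consists of the higher cumulants of some law on a cube. Let $\eta$ be this law after centering. It is determined by $\{a_\tau\}$, so it is $\theta^k$-invariant. Let $c$ be the mean of $P$. By \eqref{e:mode}, the two sides of \eqref{e:root} have the same cumulants, and hence are equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dich}]
Write $P=P^{\bx}$. If $P$ is a limit of laws of linear processes and $C$ is regular, the portmanteau theorem gives $\bar f(\bx,C)=P(\mathring C)\le\alpha(C,\cL)$. This proves (1).

For (2), choose nonnegative continuous functions $f_1,f_2,\dots$ on $G$, each depending on finitely many coordinates, which are dense among the nonnegative continuous functions. Put
$$
\Delta_j(\by)=\max_{l\le j}\Bigl|\frac1{m_j}\sum_{t=0}^{m_j-1}f_l(\theta^t\by)-\int f_l\,dP\Bigr| .
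$$
By the ergodic theorem, we can choose $m_j$ so that $P(\Delta_j<1/j)>1-1/j$. Choose $\delta_j\in(1/j,2/j)$ with $P(\Delta_j=\delta_j)=0$, and let $C^{(j)}=\{\Delta_j<\delta_j\}$. After a translation of time, this is an open regular subset of some $\R^n$. Moreover $\bar f(\bx,C^{(j)})=P(C^{(j)})\to1$. Theorem \ref{t:main} gives $\liminf_j\alpha(C^{(j)},\cL)\ge1/e$.

Suppose that $\limsup_j\alpha(C^{(j)},\cL)>\beta>1/e$. Along a subsequence, there are linear processes $\bX^j$ which fall in $C^{(j)}$ with probability at least $\beta$. By stationarity and nonnegativity, for $l\le j$,
$$
\mathbb Ef_l(\bX^j)=\mathbb E\,\frac1{m_j}\sum_{t=0}^{m_j-1}f_l(\theta^t\bX^j)\ge\beta\Bigl(\int f_l\,dP-\frac2j\Bigr).
$$
Any limit point $\mu$ of their laws on the compact group $G$ therefore satisfies $\mu\ge\beta P$. By Lemma \ref{l:split} and Proposition \ref{p:rigid}, \eqref{e:root} holds for all large $k$. By Lemma \ref{l:cut}, $P$ is a limit of laws of linear processes, contrary to the assumption.
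\end{proof}

Proposition \ref{p:rigid} with $\beta=1$ often decides which case occurs. In case (1), $P^{\bx}$ must be weakly mixing and must satisfy \eqref{e:root} for all large $k$.

\begin{example}
The wave $x_i=\sin(i\omega)$, with $\omega/2\pi$ irrational, is in $A$ by equidistribution. Its induced law is totally ergodic but not weakly mixing. So $\kappa(\bx)=e$.
\end{example}

\begin{example}
Let $\bx\in A$ take exactly two values, with $P^{\bx}$ totally ergodic. A sum of independent real variables can be two-valued only if exactly one summand is nondegenerate. So if \eqref{e:root} holds, the nondegenerate coordinates of $\eta$ form a single residue class modulo $k$. Any $k$ consecutive observations then come from different summands, and are independent. Thus $\kappa(\bx)=1$ if $P^{\bx}$ is i.i.d., and $\kappa(\bx)=e$ in every other case.
\end{example}

\begin{example}
Total ergodicity cannot be omitted. Let $x_i=(-1)^i$. With $d=\lambda=1$ and $w_j=x_j$, the processes \eqref{e:construct} converge in law to $N\bx$, where $N$ is a sum of a Poisson$(1)$ number of fair signs. Counting the cases of one and three signs gives $\Pr(|N|=1)\ge9/(8e)$. Hence $\kappa(\bx)\le8e/9$.

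If $\kappa(\bx)$ were $1$, the regions $C^{(j)}$ above would have sizes tending to $1$. The resulting limit $\mu$ would equal $P^{\bx}$, which would then be $2$-decomposable. Both factors would be nondegenerate, so each would be supported on two points differing by $2\bx$. Their convolution would have three atoms, whereas $P^{\bx}$ has two. Therefore $1<\kappa(\bx)<e$.
\end{example}

Boundedness was used to work with cumulants. We do not know whether it can be dropped from Theorem \ref{t:dich}.

\section{Results of Tests with an Asymptotic Level}

Say that regions $C_n\subseteq\R^n$, $n\ge1$, have \textbf{pointwise asymptotic level} $\alpha$ if $\limsup_nP(C_n)\le\alpha$ for each stationary law $P$. This is weaker than the convergence of the sizes assumed in Corollary 4.3 of \citet{sw}, and Theorem \ref{t:main} no longer yields the bound $\alpha$.

Let $\Lambda(\bx)$ be the set of weak limit points of $\{F_m\}$. All its members are stationary. We say that $\bx$ has \textbf{Property U} if $\{F_m\}$ is tight and $\Lambda(\bx)$ is uniformly countably additive, that is,
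$$
\sup_{\mu\in\Lambda(\bx)}\mu(B_j)\to0\qquad\text{for all Borel sets }B_j\downarrow\emptyset .
$$

\begin{theorem}\label{t:asym}
A path $\bx$ has Property U if and only if
$$
\limsup_{n\to\infty}\bar f(\bx,C_n)\le\alpha
$$
for every $\alpha\in[0,1]$ and every sequence of closed regions with pointwise asymptotic level $\alpha$.
\end{theorem}

Every path in $A$ has Property U, since $\Lambda(\bx)$ is then a singleton. So does every zero--one path whose run lengths tend to infinity. The bounded path $x_i=\sin\log\log(i+3)$ does not, because $\Lambda(\bx)$ contains the point mass at every constant sequence with value in $[-1,1]$.

\begin{proof}
Assume Property U. By tightness and the portmanteau theorem, there are $\mu_n\in\Lambda(\bx)$ with $\bar f(\bx,C_n)\le\mu_n(C_n)$. Let $P^{\by}$ be the limit of the empirical measures of $\by$ when it exists, and a fixed stationary law otherwise. By the ergodic theorem, $\mu=\int P^{\by}\mu(d\by)$ for every stationary $\mu$. For $\delta>0$, the Borel sets
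$$
B_n=\Bigl\{\by:\ \sup_{l\ge n}P^{\by}(C_l)>\alpha+\delta\Bigr\}
$$
decrease to $\emptyset$. Hence $\mu_n(C_n)\le\alpha+\delta+\mu_n(B_n)=\alpha+\delta+o(1)$, as required.

Conversely, assume the stated inequality. The regions $\{|y_0|\ge n\}$ have pointwise asymptotic level $0$. It follows that the first marginals of the $F_m$ are tight. The same then holds for every coordinate, so $\{F_m\}$ is tight.

We use the following theorem of \citet{groth}; see also Chapter VII of \citet{diestel}. A family of Borel probability measures on a compact metric space is uniformly countably additive if and only if $\sup_\mu\mu(O_j)\to0$ for every sequence of disjoint open sets $O_j$. Apply it on $[-\infty,\infty]^{\N_0}$. If Property U fails, there are $\delta>0$, disjoint open sets $O_j\subseteq\R^{\N_0}$ and laws $\mu_j\in\Lambda(\bx)$ with $\mu_j(O_j)>\delta$.

Each $O_j$ is a countable union of finite-dimensional open boxes whose closures lie in $O_j$. So it contains a closed set $K_j$, depending on the first $n_j$ coordinates, with $\mu_j(\mathring K_j)>\delta$. We may take $n_j$ strictly increasing. Put $C_{n_j}=K_j$, and $C_n=\emptyset$ for all other $n$. These cylinder sets are disjoint, so their pointwise asymptotic level is $0$. But $\bar f(\bx,C_{n_j})\ge\mu_j(\mathring K_j)>\delta$, a contradiction.
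\end{proof}

In Theorem \ref{t:asym} the window is moved first and lengthened afterwards. The order matters even on $A$.

\begin{example}
Let $\bx\in A$ have distinct entries, as a typical path of i.i.d.\ uniform variables does. Consider the finite regions $C_n=\{g_{n,i}(\bx):0\le i\le n\}$. A sequence lying in infinitely many $C_n$ is a shift of $\bx$. By Poincar\'e recurrence, this has probability zero under every stationary law. Nevertheless, $g_{n,i}(\bx)\in C_n$ for every $i$ and all $n\ge i$. So the assertion about growing samples from a generic starting point in Example 4.5 of \citet{sw} requires further hypotheses.
\end{example}

\begin{thebibliography}{}

\bibitem[Bickel and B\"uhlmann(1996)]{bb96}
{\sc Bickel, P.J. and B\"uhlmann, P.} (1996): What is a linear process? {\em Proceedings of the National Academy of Sciences USA}, 93, 12128--12131.

\bibitem[Bickel and B\"uhlmann(1997)]{bb97}
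{\sc Bickel, P.J. and B\"uhlmann, P.} (1997): Closure of linear processes. {\em Journal of Theoretical Probability}, 10, 445--479.

\bibitem[Diestel(1984)]{diestel}
{\sc Diestel, J.} (1984): {\em Sequences and Series in Banach Spaces}. Springer, New York.

\bibitem[Erd\H{o}s(1945)]{erdos}
{\sc Erd\H{o}s, P.} (1945): On a lemma of Littlewood and Offord. {\em Bulletin of the American Mathematical Society}, 51, 898--902.

\bibitem[Fox, Kwan and Sauermann(2021)]{fks}
{\sc Fox, J., Kwan, M. and Sauermann, L.} (2021): Combinatorial anti-concentration inequalities, with applications. {\em Mathematical Proceedings of the Cambridge Philosophical Society}, 171, 227--248. arXiv:1905.12142.

\bibitem[Grothendieck(1953)]{groth}
{\sc Grothendieck, A.} (1953): Sur les applications lin\'eaires faiblement compactes d'espaces du type $C(K)$. {\em Canadian Journal of Mathematics}, 5, 129--173.

\bibitem[Liang et al.(2025)]{liang}
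{\sc Liang, R., Dyson, S., Barber, R.F. and Holz, D.E.} (2025): False positive control in time series coincidence detection. arXiv:2512.17372.

\bibitem[Lubell(1966)]{lubell}
{\sc Lubell, D.} (1966): A short proof of Sperner's lemma. {\em Journal of Combinatorial Theory}, 1, 299.

\bibitem[Rosi\'nski and \.Zak(1997)]{rz}
{\sc Rosi\'nski, J. and \.Zak, T.} (1997): The equivalence of ergodicity and weak mixing for infinitely divisible processes. {\em Journal of Theoretical Probability}, 10, 73--86.

\bibitem[Shen and Wirjanto(2015)]{sw}
{\sc Shen, Y. and Wirjanto, T.S.} (2015): Stationarity as a path property with applications in time series analysis. arXiv:1505.01163.

\end{thebibliography}
\end{document}
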